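# Sketching with Group Invariant Features: Tight Bounds for Distances Between Orbits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits are needed to compare two signals up to the action of a finite group $G$. Our features can be written in terms of the invariant signature of Mroueh, Voinea and Poggio [1], which records the distribution over the group of a random projection. With these features, we approximate the squared distance between two orbits within a factor $\alpha$, using either sketches of $|G|^{O(1/\alpha)}$ bits or a single message of $O(1+\log|G|/\alpha)$ bits. We prove that both bounds are optimal. The second is attained by cyclic shifts of $n$-bit strings, even for interactive protocols. Hence the shift metric has sketches of constant size exactly when $\alpha=\Omega(\log n)$, which settles an open problem of Andoni in the negative. The first is attained, up to the constant in the exponent, by the finite Jacobi groups. For these groups every constant-factor sketch has size polynomial in $|G|$, whatever the encoder and decoder.

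## 1 Introduction

A recording may start at an arbitrary time and an image may be stored in an arbitrary pose. The natural dissimilarity between two such signals is their distance after the best alignment. Without alignment, Euclidean distances can be tested from a constant number of random bits per signal. We ask what alignment costs.

For the *average* distance between two orbits, [1] shows that the number of random features need not grow with the group. Here we consider the *minimum* distance, which [1] does not treat.

### 1.1 Sketching Distances Between Orbits

**The gap problem.** Let a finite group $G$ act orthogonally on $\mathbb R^d$, and put
$$\Delta(x,z)=\min_{g\in G}\|x-gz\|^2 .$$
Fix a threshold $R>0$ and an approximation factor $\alpha\ge2$. Alice holds $x$, Bob holds $z$, and they share randomness. With probability at least $2/3$, they must accept if $\Delta(x,z)\le R$ and reject if $\Delta(x,z)\ge\alpha R$.

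In an *interactive protocol* they exchange bits freely. In a *one-way protocol* Alice sends one message and Bob decides. In a *sketch* of size $s$, each sends $s$ bits to a referee, who sees only the two messages and the shared randomness. We count bits and do not restrict running time. All maps are measurable.

**The shift metric.** When $G$ consists of the cyclic shifts and $x,z\in\{0,1\}^n$, $\Delta(x,z)$ is the least Hamming distance between $x$ and a rotation of $z$. Andoni [2] asked whether sketches of constant size can separate $\Delta>n/10$ from $\Delta<n/(10\alpha)$ for some constant $\alpha$. Constant size was known to be possible for $\alpha=O(\log^2n)$ [3]. Embeddings into $\ell_1$ need distortion $\Omega(\log n)$ [4], but this does not rule out other sketches.

**Other groups.** The Johnson–Lindenstrauss lemma preserves all distances between two orbits in dimension $O(\log|G|)$. This gives a short one-way protocol, because Bob can project every $gz$. A referee cannot do the same, since the projection does not commute with the group. One may still hope that some nonlinear encoding gives sketches of size polylogarithmic in $|G|$. We show that this is impossible in general.

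### 1.2 Contributions

1. We give a kernel, expressible through the signature of [1], that measures $\Delta$. For every finite group it gives sketches of size $O((2|G|)^{2/(\alpha-1)})$ and one-way protocols with $O(1+\log|G|/\alpha)$ bits.
2. We show that the communication complexity of the shift metric is $\Theta(1+\log n/\alpha)$ for all $\alpha\ge2$. This answers Andoni's question and shows that the best approximation at constant sketch size is $\Theta(\log n)$.
3. We show that the worst-case sketch size over groups of order at most $N$ is $N^{\Theta(1/\alpha)}$, for $\alpha$ up to a constant times $\log N/\log\log N$. A polynomial lower bound also holds for a group of permutations of binary strings.

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 2 From Invariant Signatures to Minimum Distances

For a template $t\in\mathbb R^d$, the signature of [1] is the distribution function
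$$\psi(x,t,\tau)=\mathbb P_g(\langle x,gt\rangle\le\tau),\qquad g\text{ uniform in }G .$$
Integrating the product of two signatures over $\tau$ leads to the average distance between orbits. To reach the minimum distance, we take the square root of a Laplace transform. For $\lambda>0$ and $t\sim\mathcal N(0,I_d)$, define
$$\phi(x,t)=\Big(\int e^{\lambda\tau-\lambda^2\|x\|^2/2}\,d_\tau\psi(x,t,\tau)\Big)^{1/2},\qquad K(x,z)=\mathbb E_t\,\phi(x,t)\phi(z,t).$$

Let $p_x$ be the density of the mixture $\frac1{|G|}\sum_g\mathcal N(\lambda gx,I_d)$. Then $\phi(x,\cdot)^2$ is the ratio of $p_x$ to the standard Gaussian density. Therefore $K(x,z)=\int\sqrt{p_xp_z}$, and $K$ is an invariant positive semidefinite kernel with $K(x,x)=1$.

**Lemma 1 (Kernel and minimum distance).** *For all $x,z$, with $\Delta=\Delta(x,z)$,*
$$e^{-\lambda^2\Delta/8}\le K(x,z)\le|G|\,e^{-\lambda^2\Delta/8},\qquad \int\frac{p_x^2}{p_z}\le e^{\lambda^2\Delta}.$$

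**Remark 1.** The order of the group enters only the upper bound on $K$. That bound is needed only for far pairs, so with $R=1$ we can take $\lambda^2$ of order $\log|G|/\alpha$.

## 3 A General Protocol and a Tight Bound for Shifts

We now state the upper bounds and the result on the shift metric. All proofs are in the appendices.

**Theorem 1 (Every finite group).** *For every finite group acting orthogonally, every threshold and every $\alpha\ge2$, the gap problem has:*

1. *a sketch of size $O\big((2|G|)^{2/(\alpha-1)}\big)$;*
2. *a one-way protocol with $O(1+\log|G|/\alpha)$ bits.*

**Theorem 2 (Cyclic shifts).** *Let $\alpha\ge2$ and let $n$ be sufficiently large. For cyclic shifts of $n$-bit strings, every interactive protocol that separates $\Delta<n/(10\alpha)$ from $\Delta>n/10$ uses at least $c\log n/\alpha-C$ bits.*

Hamming distance is squared Euclidean distance, and at least one bit must always be sent. The two theorems therefore give the following.

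**Corollary 1 (Andoni's problem).** *For $\alpha\ge2$, the one-way and interactive complexities of this problem are both $\Theta(1+\log n/\alpha)$. It has sketches of constant size if and only if $\alpha=\Omega(\log n)$.*

**Remark 2.** For $\alpha=o(\log n)$, the corollary determines the communication complexity of the shift metric but gives only a lower bound on its sketch size. The next section shows that for other groups the two quantities differ exponentially.

## 4 Optimality of Group Invariant Features

Call $G$ *$D$-quasirandom* if each of its nontrivial irreducible complex representations has dimension at least $D$. An *invariant encoder with $s$ bits* is a family of at most $2^s$ nonnegative $G$-invariant functions $f_a$ with $\sum_af_a=1$. Here $f_a(x)$ is the probability of sending the message $a$ on input $x$. Any encoder becomes invariant if a uniform group element is first applied to its input.

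For an operator $J$ on $V=\mathbb R^d$, let $J_i$ denote its action on the $i$-th factor of a tensor power of $V$. The next theorem says that if a rotation fixes all invariant tensors of low order, then two short messages cannot detect it in the presence of noise.

**Theorem 3 (Undetectable rotations).** *Let $G$ be $D$-quasirandom and act orthogonally on $V$. Let $J$ be skew-symmetric and commute with $G$, with $\|J\|_{\rm op}\le\pi$. Let $k\ge1$ satisfy $2^k<D$, and assume that*
$$J_1+\dots+J_q\ \text{ annihilates the $G$-invariant tensors in } V^{\otimes q}\quad\text{for all }q\le k+1. \tag{1}$$
*Let $\rho\in[\frac12,1)$, and let $x,z$ be jointly Gaussian standard vectors with $\mathbb E\,xz^\top=\rho^3I$. For invariant encoders $(f_a)$ and $(f'_b)$ with $s\ge1$ bits, put $\mu_\theta(a,b)=\mathbb E\,f_a(x)f'_b(e^{\theta J}z)$. Then*
$$\sum_{a,b}|\mu_1(a,b)-\mu_0(a,b)|\le C\Big(\frac s{1-\rho}\Big)^{3/2}\big(4^kD^{-1/4}+\rho^k\big)^{1/2}.$$

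The bound is polynomial in $s$, whereas the argument for Theorem 2 loses a factor exponential in $s$. To avoid that loss, we expand the Fisher information matrix of each encoder in Hermite polynomials, in place of the individual functions $f_a$. Quasirandomness splits each coefficient of low degree into invariant blocks. Because the matrix is built from gradients, these blocks are nearly symmetric. Condition (1) then makes their contributions cancel.

To apply Theorem 3 we need a quasirandom group with a large center. The Jacobi group, a semidirect product of the Heisenberg group over $\mathbb F_p$ with $\mathrm{SL}_2(\mathbb F_p)$, has both properties.

**Theorem 4 (Polynomial lower bound for sketches).** *Let $p$ be a sufficiently large prime, let $G$ be the Jacobi group, of order $p^4(p^2-1)$, and let $\alpha\ge2$.*

1. *For an orthogonal action of $G$ in dimension $O(p^5\log p)$, every sketch for the gap problem has size at least $c\,\alpha^{-1}|G|^{c/\alpha}$.*
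2. *For an action of $G$ permuting the coordinates of $\{0,1\}^n$, with $n=\Theta(|G|\log|G|)$, every sketch that separates $\Delta<n/(10\alpha)$ from $\Delta>n/10$ has size at least $c\,\alpha^{-2}n^{c/\alpha^2}$.*

Choose $p$ of order $N^{1/6}$ by Bertrand's postulate. Theorems 1 and 4 then give the worst-case sketch size.

**Corollary 2 (Optimal sketch size).** *For large $N$ and $2\le\alpha\le c\log N/\log\log N$, the optimal sketch size, maximized over orthogonal actions of groups of order at most $N$, is $N^{\Theta(1/\alpha)}$.*

## 5 Relation to Previous Work

**Invariant features.** The signature $\psi$ and its connection to Haar-integration kernels are due to [1], building on [5]. Square roots of periodized Gaussians were used to embed flat tori in [6]. We convert the kernel into bits with two standard tools: random hyperplane rounding [7], and correlated sampling followed by hashing [8].

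**The shift metric.** Besides [3], there are $(1+\varepsilon)$-approximate sketches of size $\tilde O(\varepsilon^{-2}\sqrt n)$ [9], improved in [10]. Exact sketches for small distances appear in [10, 11]. The lower bound of [11] concerns linear homomorphic sketches only.

Khot and Naor [4] showed that codes and lattices without short dual vectors give quotients that embed badly. Our hard instances use this idea. Andoni and Krauthgamer [12] combined shifts, noise and Fourier analysis to prove communication lower bounds for edit distance. Theorem 2 realizes a suitable torus quotient inside the shift metric, and uses Gamma noise to obtain the sharp dependence on $\alpha$.

**Orbit spaces.** Embeddings of orbit spaces into Hilbert space are studied in [13]. Das and Rosendal [14] recently proved that the quotient by the bilateral shift has no bilipschitz embedding into Hilbert space. Such obstructions do not apply to arbitrary decoders.

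**Simultaneous messages.** The closest result to Theorem 4 that we know is Gavinsky's polynomial lower bound [15] for approximate equality up to a cyclic shift and a sign pattern from a prescribed set. Those transformations do not form a group, so that problem is not an orbit distance. Our use of large irreducible dimensions follows Gowers [16]. Bounding fourth moments of Gaussian polynomials by tensor contractions is standard [17].

## Appendix A. Proofs of Theorems 1 and 2

**Proof of Lemma 1.** By invariance, assume $\|x-z\|^2=\Delta$. Let $a_g$ and $b_g$ be the densities of $\mathcal N(\lambda gx,I)$ and $\mathcal N(\lambda gz,I)$. Gaussian integration gives
$$\int\sqrt{a_gb_{g'}}=e^{-\lambda^2\|gx-g'z\|^2/8},\qquad\int a_g^2/b_g=e^{\lambda^2\Delta}.$$
By Cauchy–Schwarz and subadditivity of the square root,
$$\frac1{|G|}\sum_g\sqrt{a_gb_g}\le\sqrt{p_xp_z}\le\frac1{|G|}\sum_{g,g'}\sqrt{a_gb_{g'}},\qquad \frac{p_x^2}{p_z}\le\frac1{|G|}\sum_g\frac{a_g^2}{b_g}.$$
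Integrating proves the lemma. ∎

**Proof of Theorem 1.** Rescale so that $R=1$.

1) Put $\beta=\lambda^2/8=\ln(2|G|)/(\alpha-1)$. By Lemma 1, near pairs have $K\ge e^{-\beta}$ and far pairs have $K\le e^{-\beta}/2$. The players share a centered Gaussian field with covariance $K$, and each sends its sign at their own input. The two signs agree with probability $\frac12+\frac1\pi\arcsin K(x,z)$. Between the two cases this probability differs by at least $e^{-\beta}/(2\pi)$. Hence $O(e^{2\beta})$ independent repetitions suffice.

2) First let $\alpha\ge8$. Put $\lambda^2=16\ln(100|G|)/\alpha$ and $L=20e^{\lambda^2}$. The players share a Poisson process of unit intensity on $\mathbb R^d\times(0,\infty)$. Each point $(t,h)$ carries an independent uniform label in $\{1,\dots,\lceil20L\rceil\}$.

Alice selects the point minimizing $h/p_x(t)$ and sends its label, which takes $O(1+\lambda^2)$ bits. Bob lists the points with $h\le Lp_z(t)$, and accepts if one of them has that label.

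For Alice's point, $t$ has density $p_x$ and $h/p_x(t)$ is an independent standard exponential variable. Given $t$, her point is therefore missing from Bob's list with probability $\exp(-Lp_z(t)/p_x(t))$.

For a near pair, $e^{-y}\le1/y$ shows that it is missing with probability at most $L^{-1}\int p_x^2/p_z\le1/20$. For a far pair, $1-e^{-y}\le\sqrt y$ shows that it is present with probability at most
$$\sqrt L\,K(x,z)\le\sqrt{20}\,|G|\,e^{\lambda^2/2-\lambda^2\alpha/8}\le\sqrt{20}\,|G|\,e^{-\lambda^2\alpha/16}<1/20 .$$
The list has expected size $L$, so some other point on it has the same label with probability at most $1/20$.

Now let $2\le\alpha<8$. Part 1 for the trivial group gives a sketch of constant size for Euclidean distance. Repeating it $O(\log(2|G|))$ times reduces the error to $1/(3|G|)$. Alice sends this sketch, and Bob tests it against every $gz$. ∎

Both lower bounds use the following choice of frequencies. For $\kappa\in\mathbb Z^m$, put $W(\kappa)=\prod_j(1+4\pi^2\kappa_j^2)$.

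**Lemma 2 (No short relations).** *Let $p$ be a large prime and $m=\lfloor200\ln p\rfloor$. There is $\nu\in\{0,\dots,p-1\}^m$ such that every nonzero $\kappa\in\mathbb Z^m$ with $\kappa\cdot\nu\equiv0\pmod p$ satisfies*
$$W(\kappa)>p^{1/4}\qquad\text{and}\qquad\|\kappa\|_1>\tfrac1{15}\ln p .$$

**Proof.** We have $\sum_{i\in\mathbb Z}(1+4\pi^2i^2)^{-3}\le1+10^{-4}$. So the number of $\kappa$ with $W(\kappa)\le p^{1/4}$ is at most
$$p^{3/4}\sum_\kappa W(\kappa)^{-3}\le p^{3/4}e^{10^{-4}m}\le p^{0.77}.$$
Each nonzero such $\kappa$ is nonzero modulo $p$, and so is a relation for a uniform $\nu$ with probability $1/p$. A union bound gives the first inequality. The second follows from $W(\kappa)\le41^{\|\kappa\|_1}$ and $4\ln41<15$. ∎

**Proof of Theorem 2.** We may assume $\alpha\le\ln n$, since otherwise the bound is vacuous. Choose a prime $p\in[\sqrt n,2\sqrt n]$ and take $m,\nu$ from Lemma 2. Divide $\{1,\dots,n\}$ into $m$ intervals of length at most $2n/m$. For $u\in(\mathbb R/\mathbb Z)^m$, define a string $X(u)$ by
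$$X(u)_i=\mathbf 1\big[\,u_j+i\nu_j/p\in[0,\tfrac12)\bmod1\,\big]\qquad\text{for $i$ in the $j$-th interval.}$$
The players receive $X(u)$ and $X(u')$, where $u$ is uniform.

*Far distribution.* Let $u'$ be uniform and independent of $u$. Fix $u$ and a rotation of $X(u)$. Its Hamming distance from $X(u')$ has mean $n/2$, and is a sum of $m$ independent terms in $[0,2n/m]$. By Hoeffding's inequality, it is at most $n/4$ with probability at most $e^{-m/32}\le n^{-3}$. Thus $\Delta>n/4$ with probability at least $1-n^{-2}$.

*Near distribution.* Put $\delta=1/(1000\alpha)$ and
$$u'=u+\ell\nu/p+\xi .$$
Here $\ell$ is uniform in $\{0,\dots,p-1\}$, the $\xi_j$ are Gamma variables of shape $\delta$ and scale $1$, and all of these are independent of each other and of $u$.

Rotating $X(u)$ by $\ell$ gives $X(u+\ell\nu/p)$, except in at most $mp$ positions. Adding $\xi$ changes each bit with probability at most $2\mathbb E\xi_j=2\delta$. Hence $\mathbb E\Delta\le mp+2\delta n\le3\delta n$. By Markov's inequality, $\Delta<n/(10\alpha)$ with probability at least $0.97$.

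*Comparison.* Under the near distribution,
$$\big|\mathbb E\,e^{2\pi i\kappa\cdot(u'-u)}\big|=\mathbf 1[\kappa\cdot\nu\equiv0\bmod p]\;W(\kappa)^{-\delta/2}\le p^{-\delta/8}\qquad(\kappa\ne0).$$
By Parseval and Cauchy–Schwarz, the probabilities of a rectangle $A\times A'$ under the two distributions differ by at most $p^{-\delta/8}\sqrt{|A||A'|}$, where $|\cdot|$ is normalized Haar measure.

The acceptance probabilities of a correct protocol under the two distributions differ by at least $1/4$. Fix its randomness so that this remains true. If it uses $s$ bits, including the answer, then it accepts on at most $2^s$ disjoint rectangles. Cauchy–Schwarz gives $1/4\le p^{-\delta/8}2^{s/2}$, and so $s\ge\frac\delta4\log_2p-4$. ∎

## Appendix B. Proofs of Theorems 3 and 4

We call the factors of a tensor power of $V$ its *legs*. Tensor norms are Hilbert–Schmidt norms unless marked otherwise. A tensor is *invariant* if it is fixed by $G$ acting on all legs simultaneously.

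For a set $U$ of legs, $P_U$ is the orthogonal projection obtained by averaging the simultaneous action of $G$ on the legs in $U$. It commutes with the action on all legs and with every $J_i$. For $U'\subseteq U$, a change of variable gives
$$P_{U'}P_U=P_UP_{U'}=P_{U'}P_{U\setminus U'}. \tag{2}$$
In Lemmas 3 to 5, $G$ is $D$-quasirandom.

**Lemma 3 (Overlapping averages).** *For disjoint sets of legs $U_1,U_2,U_3$,*
$$\|P_{U_2\cup U_3}P_{U_1\cup U_2}(1-P_{U_2})\|_{\rm op}\le1/D .$$

**Proof.** Complexify, and decompose the tensor power on each $U_i$ orthogonally into irreducible subspaces. The operators preserve each product $E_1\otimes E_2\otimes E_3$ of such subspaces. By Schur's lemma, their product vanishes there unless $E_2$ is nontrivial and both $E_1$ and $E_3$ are dual to $E_2$.

In that case put $q=\dim E_2\ge D$. In dual orthonormal bases, each of the two averages projects its two factors onto the vector $q^{-1/2}\sum_ie_i\otimes e_i$. The product of these two projections has norm $1/q$. ∎

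Now consider tensors with legs $0,1,\dots,r$ and one further leg $*$. Let $\mathcal U$ be the family of the $2^r$ sets $U$ with $0\in U\subseteq\{0,\dots,r\}$. For $U\in\mathcal U$, let $Q_U$ be the orthogonal projection onto
$$\{\Omega:\ P_U\Omega=\Omega,\ \ P_{U'}\Omega=0\text{ for all }U'\in\mathcal U\text{ with }U'\subsetneq U\}.$$
Thus $Q_U$ selects the tensors for which $U$ is a minimal invariant block containing leg $0$. Let $\Pi$ be the orthogonal projection onto the sum of the ranges of the $P_U$, $U\in\mathcal U$.

**Lemma 4 (Invariant blocks).** *Assume $2^r<D$, and let $U,U'\in\mathcal U$.*

1. *$Q_U$ and $\Pi$ commute with $G$ acting on all legs. $Q_U$ also commutes with $J_0$, $J_*$, and the permutations of the legs in $U$.*
2. *If $U\not\subseteq U'$, then $\|P_{U'}Q_U\|_{\rm op}\le1/D$.*
3. *$\|\Pi-\sum_UQ_U\|_{\rm op}\le2^r/D$.*

**Proof.** 1) The ranges are preserved by the stated operators and their adjoints. For permutations, note from (2) that $P_{U'}=P_{U\setminus U'}$ on the range of $P_U$ when $U'\subseteq U$. The definition of $Q_U$ is therefore unchanged if $U'$ runs over all nonempty proper subsets of $U$.

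2) We have $Q_U=P_U(1-P_{U\cap U'})Q_U$. Apply Lemma 3 with $U_2=U\cap U'$.

3) By (2), the orthogonal complement of the range of $Q_U$ in that of $P_U$ is spanned by the ranges of $P_{U'}P_U$, for $U'\in\mathcal U$ with $U'\subsetneq U$. Induction on $|U|$ shows that the ranges of the $Q_U$ span the range of $\Pi$.

By part 2, $\|Q_UQ_{U'}\|_{\rm op}\le1/D$ for $U\ne U'$. So the block Gram matrix $(Q_UQ_{U'})$, acting on the direct sum of the ranges, is within $2^r/D<1$ of the identity. Its eigenvalues are the nonzero eigenvalues of $\sum_UQ_U$. ∎

The Hermite tensors $\mathrm{He}_q$ used below are recalled in Appendix C.

**Lemma 5 (Small operator norm).** *Let $\Omega$ be an invariant tensor, and let $A$ be a set of $q$ of its legs with $0\notin A$. Assume that*
$$\|P_U\Omega\|\le D^{-1/2}\|\Omega\|\qquad\text{whenever }0\in U\subseteq\{0\}\cup A .$$
*Let $\Omega(x)$ be the contraction of the legs in $A$ with $\mathrm{He}_q(x)/\sqrt{q!}$, viewed as a matrix whose rows are indexed by leg $0$. Then, for standard Gaussian $x$,*
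$$\mathbb E\|\Omega(x)\|_{\rm op}\le2^{q+1}D^{-1/4}\|\Omega\| .$$

**Proof.** Assume $\|\Omega\|=1$. Write $\Omega_U$ for $\Omega$ viewed as a matrix with rows indexed by the legs in $U$.

The matrix $((1-P_U)\Omega)_U$ intertwines the group actions, and its range contains no nonzero invariant vector. Each of its nonzero singular values therefore has multiplicity at least $D$, so its operator norm is at most $D^{-1/2}$. For every $U$ in the hypothesis, it follows that
$$\|\Omega_U\|_{\rm op}\le2D^{-1/2}.$$
Symmetrize $\Omega$ over the legs in $A$. This leaves $\Omega(x)$ unchanged. By convexity it preserves these bounds and the bound $\|\Omega\|\le1$. Hence $\|\Omega_U^\top\Omega_U\|^2\le4/D$.

Apply the product formula (T2) to each entry of $\Omega(x)^\top\Omega(x)$. With $U_i$ consisting of leg $0$ and $i$ legs of $A$, we obtain
$$\mathbb E\|\Omega(x)\|_{\rm op}^4\le\mathbb E\|\Omega(x)^\top\Omega(x)\|^2\le\sum_{i=0}^q\binom qi^2\binom{2q-2i}{q-i}\|\Omega_{U_i}^\top\Omega_{U_i}\|^2\le\frac{4\cdot16^q}D .$$
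Jensen's inequality finishes the proof. ∎

For an invariant encoder $(f_a)$, discard the functions that vanish almost everywhere. With $\sigma^2=1-\rho^2$ and $w$ standard Gaussian, define
$$F_a(x)=\mathbb E_wf_a(\rho x+\sigma w),\qquad v_a=\frac{\nabla F_a}{F_a},\qquad H_a=\frac{\nabla^2F_a}{F_a},\qquad M=\sum_aF_a\,v_av_a^\top .$$
The $F_a$ are positive, smooth and invariant, have bounded derivatives, and sum to $1$. The Fisher information matrix $M$ is positive semidefinite and satisfies $M(gx)=gM(x)g^\top$.

**Lemma 6 (Smoothness of short messages).** *With $B=C(s/(1-\rho))^{3/2}$, at every point we have*
$$\operatorname{Tr}M\le B,\qquad\sum_aF_a\|v_a\|\,\|H_a\|\le B,\qquad\sum_aF_a\|v_a\|^3\le B .$$

**Proof.** Fix $x$ and put $L_a=\ln(1/F_a(x))$. Let $\mathbb E_a$ denote expectation under the Gaussian law of $w$ reweighted by $f_a(\rho x+\sigma w)/F_a(x)$. Differentiating the Gaussian density gives
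$$v_a=(\rho/\sigma)\,\mathbb E_aw,\qquad H_a=(\rho/\sigma)^2\,\mathbb E_a(ww^\top-I).$$
The weight is at most $e^{L_a}$, so Jensen's inequality gives $\mathbb E_ah\le L_a+\ln\mathbb Ee^h$ for any function $h$ of $w$.

Taking $h=\langle\mathbb E_aw,w\rangle$ yields $\|\mathbb E_aw\|^2\le2L_a$. Next take $h=\frac14\langle S,ww^\top-I\rangle$, with $S$ symmetric and $\|S\|=1$. Diagonalizing $S$ and using $-y-\frac12\ln(1-2y)\le2y^2$ for $|y|\le\frac14$ gives $\ln\mathbb Ee^h\le\frac18$. Therefore
$$\|v_a\|\le\sqrt{2L_a}/\sigma,\qquad\|H_a\|\le(4L_a+1)/\sigma^2 .$$
Finally, $\sum_{a:L_a>s+y}F_a\le2^se^{-s-y}\le e^{-y}$ for $y\ge0$. This gives $\sum_aF_a(1+L_a)^{3/2}\le Cs^{3/2}$, and the three bounds follow. ∎

**Proof of Theorem 3.**

*Step 1: reduction to Fisher information.* From now on let $x,z$ have correlation $\rho$. The smoothing in $F_a$ and $F'_b$ supplies the other two factors of $\rho$, so
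$$\mu_\theta(a,b)=\mathbb E\,F_a(x)F'_b(e^{\theta J}z).$$
We bound the derivative at $\theta=0$. The same bound then holds at every $\theta$, because $(f'_b\circ e^{\theta J})$ is again an invariant encoder.

Gaussian integration by parts and $\operatorname{Tr}(J\nabla^2F'_b)=0$ give
$$\dot\mu_0(a,b)=\mathbb E\,F_a(x)\langle\nabla F'_b(z),Jz\rangle=\rho\,\mathbb E\langle J\nabla F_a(x),\nabla F'_b(z)\rangle .$$
By Cauchy–Schwarz with the probability weights $F_a(x)F'_b(z)$, and then by (T1),
$$\Big(\sum_{a,b}|\dot\mu_0(a,b)|\Big)^2\le\mathbb E\langle JM(x)J^\top,M'(z)\rangle=\sum_{r\ge0}\rho^r\langle J_0J_*T_r,T'_r\rangle . \tag{3}$$
Here $T_r=\mathbb E[M(x)\otimes\mathrm{He}_r(x)]/\sqrt{r!}$, and $T'_r$ is defined in the same way from $M'$. The two matrix legs are labelled $0$ and $*$, and the Hermite legs $1,\dots,r$.

These tensors are invariant. Moreover $\sum_r\|T_r\|^2=\mathbb E\|M\|^2\le B^2$, and likewise for $T'_r$. The terms of (3) with $r>k$ thus contribute at most $\pi^2\rho^kB^2$.

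Fix $r\le k$, write $T=T_r$ and $T'=T'_r$, and put
$$\eta=2^{r+1}D^{-1/4}B .$$
Steps 2 and 3 apply equally to $T$ and $T'$.

*Step 2: leg $0$ lies in an invariant block.* The tensor $\Omega=(1-\Pi)T$ is invariant and is annihilated by every $P_U$ with $U\in\mathcal U$. Apply Lemma 5 with $A=\{1,\dots,r\}$. Since $M$ is positive semidefinite with trace at most $B$,
$$\|\Omega\|^2=\langle T,\Omega\rangle=\mathbb E\langle M(x),\Omega(x)\rangle\le B\,\mathbb E\|\Omega(x)\|_{\rm op}\le\eta\|\Omega\| .$$
With Lemma 4(3), this gives
$$\Big\|T-\sum_UQ_UT\Big\|\le\eta+2^rB/D\le2\eta . \tag{4}$$

*Step 3: each block is nearly symmetric.* Fix $U\in\mathcal U$ and $j\in U\setminus\{0\}$. Let $S_j$ exchange legs $0$ and $j$, and put $\Omega=(1-S_j)Q_UT$. This tensor is invariant, lies in the range of $Q_U$, and is antisymmetric in legs $0$ and $j$. In particular, $\|\Omega\|^2=2\langle T,\Omega\rangle$.

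Let $A=\{1,\dots,r\}\setminus\{j\}$. No subset of $\{0\}\cup A$ contains $U$, so Lemma 4(2) verifies the hypothesis of Lemma 5.

Write $i,l,h$ for the coordinates on legs $0,j,*$ respectively. Differentiating $M$ gives
$$\partial_lM_{ih}=\sum_aF_a\big[(H_a)_{il}(v_a)_h+(v_a)_i(H_a)_{lh}-(v_a)_i(v_a)_l(v_a)_h\big].$$
This derivative is bounded by Lemma 6, so we may integrate by parts on leg $j$:
$$\langle T,\Omega\rangle=r^{-1/2}\,\mathbb E\sum_{i,l,h}\partial_lM_{ih}(x)\,\Omega(x)_{ilh}.$$
The first and third terms in $\partial_lM_{ih}$ are symmetric in $i,l$, and so contribute zero. By Lemma 6, the second term contributes at most $B\,\mathbb E\|\Omega(x)\|_{\rm op}$. Lemma 5 now gives $\|\Omega\|^2\le2B\cdot2^rD^{-1/4}\|\Omega\|$, that is,
$$\|(1-S_j)Q_UT\|\le\eta . \tag{5}$$

*Step 4: cancellation.* Put $Y=Q_UT$ and $Y'=Q_UT'$. Since $J_jJ_*=S_jJ_0J_*S_j$, inequality (5) for $T$ and $T'$ yields
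$$|\langle J_0J_*Y,Y'\rangle-\langle J_jJ_*Y,Y'\rangle|\le2\pi^2B\eta\qquad(j\in U).$$
We have $P_UY=Y$ and $|U|\le k+1$, so (1) gives $\sum_{j\in U}J_jY=0$. Averaging over $j\in U$ therefore shows that
$$|\langle J_0J_*Y,Y'\rangle|\le2\pi^2B\eta .$$
The projection $Q_U$ commutes with $J_0J_*$, so this inner product equals $\langle J_0J_*Q_UT,T'\rangle$. Summing over the $2^r$ sets $U$ and using (4), we get
$$|\langle J_0J_*T,T'\rangle|\le(2^r+1)\,2\pi^2B\eta\le8\pi^2\,4^rD^{-1/4}B^2 .$$
The right side of (3) is thus at most $CB^2(4^kD^{-1/4}+\rho^k)$. Take the square root and integrate over $\theta\in[0,1]$. ∎

**Proof of Theorem 4.**

*The group.* Let $\mathsf H=\mathbb F_p^2\times\mathbb F_p$, with product
$$(u,\ell)(u',\ell')=(u+u',\ \ell+\ell'+\det(u,u')).$$
Let $G=\mathsf H\rtimes\mathrm{SL}_2(\mathbb F_p)$, where the matrices act on $u$. The subgroup $Z=\{(0,\ell)\}\cong\mathbb F_p$ is central.

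Suppose that a normal subgroup contains $\mathrm{SL}_2(\mathbb F_p)$. Its intersection with $\mathsf H$ maps onto $\mathbb F_p^2$, because the image contains every $u-Au$ with $A\in\mathrm{SL}_2(\mathbb F_p)$. Taking commutators, it also contains $Z$. It is therefore all of $G$. So every nontrivial representation of $G$ is nontrivial on $\mathrm{SL}_2(\mathbb F_p)$. By (T3), $G$ is $D$-quasirandom with $D=(p-1)/2$.

*The representation.* Take $m,\nu$ from Lemma 2, and put
$$V_j=\{f:G\to\mathbb C\ :\ f(h\ell)=e^{2\pi i\nu_j\ell/p}f(h)\text{ for all }h\in G,\ \ell\in Z\}.$$
Let $G$ act by right translation, and regard $V=\bigoplus_{j=1}^mV_j$ as a real Euclidean space of dimension $d=2m|G|/p$.

Choose $\omega\in[-\pi,\pi]^m$ such that
$$\frac1m\sum_j\cos(\omega_j+2\pi\nu_j\ell/p)\le\frac14\qquad\text{for all }\ell\in\mathbb F_p . \tag{6}$$
Such a vector exists: by Hoeffding's inequality, a uniform $\omega$ fails with probability at most $pe^{-m/32}<1$. Let $J$ act on $V_j$ as multiplication by $i\omega_j$. It is skew-symmetric, commutes with $G$, and has norm at most $\pi$.

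We verify (1) for $k=\lfloor\frac1{15}\ln p\rfloor-1$, which also satisfies $2^k<D$. The complexification of $V^{\otimes q}$ is a direct sum of subspaces indexed by $\kappa\in\mathbb Z^m$ with $\|\kappa\|_1\le q$. On such a subspace, $\ell\in Z$ acts by $e^{2\pi i\ell\,\kappa\cdot\nu/p}$ and $J_1+\dots+J_q$ acts by $i\,\kappa\cdot\omega$. An invariant tensor has components only where $\kappa\cdot\nu\equiv0\pmod p$. For $q\le k+1$, Lemma 2 forces $\kappa=0$, which proves (1).

*The reduction.* Let $x,z$ be as in Theorem 3. Suppose that a sketch of size $s$ receives the inputs $gx$ and $g'e^{\theta J}z$, with $g,g'$ independent and uniform in $G$. Suppose also that its acceptance probabilities for $\theta=0$ and $\theta=1$ differ by at least $1/4$. Fix the shared randomness so that this remains true. Averaging over $g$ and $g'$ gives two invariant encoders. Since $4^kD^{-1/4}\le Cp^{-1/7}$, Theorem 3 yields
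$$\frac14\le C\Big(\frac s{1-\rho}\Big)^{3/2}\big(p^{-1/7}+e^{-(1-\rho)k}\big)^{1/2}.$$
Consequently,
$$s\ge c\,(1-\rho)\,p^{c(1-\rho)}. \tag{7}$$
It remains to check that $\theta=0$ gives near pairs and $\theta=1$ gives far pairs, each with probability at least $0.95$. A correct sketch then has the required advantage.

*Part 1.* Put $1-\rho=1/(120\alpha)$. By scaling, we may take $R=d/\alpha$. Since
$$\mathbb E\|x-z\|^2=2(1-\rho^3)d\le R/20,$$
Markov's inequality handles $\theta=0$.

For $\theta=1$, we claim that the real trace satisfies $\operatorname{Tr}(ge^J)\le d/4$ for all $g$. If $g\notin Z$, then $g$ fixes no coset of $Z$, and the trace is zero. If $g\in Z$, the claim is (6). Hence
$$\mathbb E\|x-ge^Jz\|^2=2d-2\rho^3\operatorname{Tr}(ge^J)\ge3d/2 .$$
The norm $\|x-ge^Jz\|$ is a $2$-Lipschitz function of a standard Gaussian vector. By (T4), it is below $\sqrt d$ with probability at most $e^{-cd}$. Since $|G|\le p^6$ and $d\ge p^4$, a union bound gives $\Delta\ge d=\alpha R$ with probability $1-o(1)$. Now (7) proves part 1.

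*Part 2.* Map $x=(x_j)\in V$ to the string of $n=m|G|$ bits $\mathbf 1[\operatorname{Re}x_j(h)>0]$, indexed by $j\le m$ and $h\in G$. This map commutes with right translation, which permutes the bits. Put $1-\rho=10^{-6}\alpha^{-2}$.

Two centered real Gaussians with correlation $y$ have different signs with probability $\arccos(y)/\pi$. This lies between $(1-y)/\pi$ and $\sqrt{1-y}$. For $\theta=0$, the expected Hamming distance is therefore at most $n\sqrt{1-\rho^3}\le n/(500\alpha)$, and Markov's inequality applies.

For $\theta=1$, fix $g$ and compare the strings of $x$ and $ge^Jz$. The correlations of corresponding coordinates are zero if $g\notin Z$, and have average at most $1/4$ by (6) if $g\in Z$. The expected Hamming distance is thus at least $3n/(4\pi)>n/5$.

This distance depends on $n/p$ independent variables, namely the restrictions of the pairs $(x_j,z_j)$ to the cosets of $Z$. Each variable affects at most $2p$ comparisons. By (T4), the distance is at most $n/10$ with probability at most $e^{-n/(200p)}$. A union bound over $g$, followed by (7), proves part 2. ∎

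## Appendix C. Technical Tools

**(T1) Hermite expansion [17].** Let $\gamma$ be the standard Gaussian density on $V$, and define $\mathrm{He}_r(x)\in V^{\otimes r}$ by $\mathrm{He}_r\,\gamma=(-\nabla)^r\gamma$. For a square-integrable function $M$ with values in a Euclidean space, put $T_r=\mathbb E[M\otimes\mathrm{He}_r]/\sqrt{r!}$. Then $\mathbb E\|M\|^2=\sum_r\|T_r\|^2$. For two such functions and standard Gaussians $x,z$ with correlation $\rho$,
$$\mathbb E\langle M(x),M'(z)\rangle=\sum_r\rho^r\langle T_r,T'_r\rangle .$$

**(T2) Product formula [17].** Put $I_q(f)=\langle f,\mathrm{He}_q(x)\rangle$. These variables are orthogonal for different $q$, and $\mathbb E\,I_q(f)^2\le q!\,\|f\|^2$. For symmetric $f,f'\in V^{\otimes q}$,
$$I_q(f)I_q(f')=\sum_{i=0}^qi!\binom qi^2I_{2q-2i}(f\otimes_if'),$$
where $\otimes_i$ contracts $i$ pairs of legs.

**(T3) Frobenius' bound (see [16]).** For a prime $p\ge5$, every nontrivial complex representation of $\mathrm{SL}_2(\mathbb F_p)$ has dimension at least $(p-1)/2$.

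**(T4) Concentration [18].** An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$, and falls $y$ below its mean with probability at most $e^{-y^2/(2L^2)}$. A function of $q$ independent variables, each of which can change it by at most $L$, falls $y$ below its mean with probability at most $e^{-2y^2/(qL^2)}$.
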